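\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\ct}[1]{\stackrel{#1}{\frown}}
\newcommand{\one}{\mathbf 1}

\title{\bf\Large Exact Rates in the Fourth-Moment Theorem for Sums of Two Wigner Integrals of Opposite Parity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $F$ be a sum of two self-adjoint multiple Wigner integrals whose orders $q>r$ have opposite parity, normalized to have variance one. We determine its distance to the standard semicircular law, up to constants depending on $q$, in every Wasserstein distance $W_p$ with $1\le p\le\infty$, in total variation and in Kolmogorov distance. The distance is comparable to the largest modulus of at most four free cumulants: the third, the fourth, the sixth if $q>2r$, and the one of order $q/r+1$ if in addition $r$ divides $q$. None of them can be omitted. In particular, all these distances are at most $C_q\kappa_4(F)^{1/2}$, and the exponent is optimal. This removes the remainder from a bound of Chen and Li for mirror symmetric kernels and doubles its exponent. If $\kappa_4(F)$ is below a threshold depending on $q$, the $W_2$ bound holds with constant one.
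\end{abstract}

\section{Introduction}

The fourth moment theorem of Nualart and Peccati \cite{NP05} says that a normalized sequence in a fixed Wiener chaos is asymptotically Gaussian exactly when its fourth moments tend to $3$. Nourdin and Peccati \cite{NP15} found the exact speed of this convergence: the total variation distance is comparable to the larger of the moduli of the third and fourth cumulants.

In free probability, the Gaussian law is replaced by the law of a standard semicircular variable $S$, and the Wiener integrals by the Wigner integrals $I_n$ of Biane and Speicher \cite{BS98}. We write $\kappa_n$ for the $n$-th free cumulant. If $F$ is centered and $\tau(F^2)=1$, then $\kappa_3(F)=\tau(F^3)$ and $\kappa_4(F)=\tau(F^4)-2$. Kemp, Nourdin, Peccati and Speicher \cite{KNPS12} proved that, in a fixed Wigner chaos, $\kappa_4\to0$ is equivalent to semicircular convergence. Bourguin and Campese \cite{BC17} obtained a rate for fully symmetric kernels. C\'ebron \cite{CEB21} then showed that
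\[
W_2(F,S)\le n^{3/4}\kappa_4(F)^{1/4}
\]
for every normalized self-adjoint $F$ in the $n$-th chaos.

Sums of two chaoses of opposite parity were first treated, in the classical setting, by Basse-O'Connor, Kramer-Bang and Svendsen \cite{BKS}; see \cite{Man} for Edgeworth expansions on finite sums of Wiener chaoses. Kemp and Miyagawa \cite{KM25} proved the qualitative free version. The closest work to the present one is that of Chen and Li \cite{CL26}. For a normalized sum $F=I_q(f)+I_r(g)$ with mirror symmetric kernels and orders $q>r$ of opposite parity, they used a free Stein kernel to prove
\begin{equation}\label{CL}
W_2(F,S)^2\le C_{q,r}\,\kappa_4(F)^{1/2}+\mathcal R_{q,r}(f,g).
\end{equation}
Here $C_{q,r}$ is explicit and $\mathcal R_{q,r}(f,g)=\sum_{j=1}^{q-r-1}\|D_j\|^2$, where $D_j$ is the integral of $f$ against $\bar g$ in the variables $j+1,\dots,j+r$. They removed the remainder when $f$ is cyclically symmetric, and obtained $W_2(F,S)\le\sqrt{2q}\,\kappa_4(F)^{1/2}$ when both kernels are fully symmetric. For $W_p$ with $2<p<\infty$, their exponents in these two cases are $1/(2p)$ and $1/p$. In general the remainder need not tend to zero with $\kappa_4(F)$; see Remark \ref{rem:remainder}.

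We find the exact order of the distance under mirror symmetry alone. Put
\[
J_{q,r}=\begin{cases}
\{3,4\},& q\le 2r,\\
\{3,4,6\},& q>2r,\ r\nmid q,\\
\{3,4,6,\frac qr+1\},& q>2r,\ r\mid q,
\end{cases}
\qquad M(F)=\max_{n\in J_{q,r}}|\kappa_n(F)|.
\]
Distances between self-adjoint variables are the classical distances between their spectral distributions. Our main result is the following.

\begin{theorem}\label{main}
Let $q>r\ge1$ have opposite parity. Let $f\in L^2(\mathbb R_+^q)$ and $g\in L^2(\mathbb R_+^r)$ be mirror symmetric, with $\|f\|^2+\|g\|^2=1$, and let $F=I_q(f)+I_r(g)$. There are constants $c_q,C_q>0$, depending only on $q$, with the following properties. If $d$ is $W_p$ for some $1\le p\le\infty$, the total variation distance or the Kolmogorov distance, then
\begin{equation}\label{exact}
c_qM(F)\le d(F,S)\le C_qM(F)
\end{equation}
and
\begin{equation}\label{sqrt}
d(F,S)\le C_q\,\kappa_4(F)^{1/2}.
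\end{equation}
If $\kappa_4(F)\le c_q$, then
\begin{equation}\label{constone}
W_2(F,S)\le\kappa_4(F)^{1/2}.
\end{equation}
\end{theorem}

For every such pair $(q,r)$, the exponent in \eqref{sqrt} cannot be increased, and \eqref{exact} fails if any index is deleted from $J_{q,r}$. This is shown in Examples \ref{ex1} and \ref{ex2}. Thus the third and fourth cumulants give the exact rate, as in \cite{NP15}, if and only if $q\le2r$. The constants $c_q,C_q$ from our proof are far from optimal. When $\kappa_4(F)>c_q$, the explicit bounds of \cite{CL26} may be numerically better.

The proof also gives the leading term. Let $\mu_S$ be the law of $S$. The Chebyshev polynomials $U_k$, defined by $U_k(2\cos\alpha)=\sin((k+1)\alpha)/\sin\alpha$, are orthonormal in $L^2(\mu_S)$.

\begin{corollary}[The leading term]\label{leading}
In the setting of Theorem \ref{main}, suppose that $\kappa_4(F)\le c_q$. Then the law of $F$ has a density, its support is an interval, and for all $1\le p\le\infty$,
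\[
\left|W_p(F,S)-\Big\|\sum_{n\ge3}\frac{\kappa_n(F)}{n}\,U_{n-1}\Big\|_{L^p(\mu_S)}\right|\le C_qM(F)^2.
\]
\end{corollary}

Instead of a Stein kernel, we estimate all the free cumulants of $F$. We start from the formula for $\kappa_4(F)$ in \cite{KM25}, and from the idea in \cite{KNPS12} of locating a contraction of two neighboring kernels inside a connected pairing. The difficulty with two chaoses is that $f\ct{r}g$ can be as large as $\kappa_4(F)^{1/4}$, so estimating pairings one at a time does not give \eqref{exact}. We sum them in groups and show that the terms surviving the cancellation are controlled by $M(F)$. The passage from cumulants to distributions follows the superconvergence method of Bercovici and Voiculescu \cite{BV95}. Related Chebyshev expansions in the free central limit theorem are due to Chistyakov and G\"otze \cite{CG13} and to G\"otze and Reshetenko \cite{GR14}.

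Section 2 collects notation and basic facts. Section 3 proves Theorem \ref{main} and Corollary \ref{leading}. It uses one analytic proposition, whose independent proof is given in Section 4, followed by the examples.

\section{Notation and Basic Facts on Wigner Chaos and Free Cumulants}

\subsection{Wigner chaos}

A kernel of order $a$ is an element $h\in L^2(\mathbb R_+^a)$, and $\|h\|$ is its $L^2$ norm. If $x$ is a list of variables, $\tilde x$ denotes the reversed list. The adjoint of $h$ is $h^*(x)=\overline{h(\tilde x)}$, and $h$ is mirror symmetric if $h=h^*$. For kernels $h,h'$ of orders $a,b$ and $0\le l\le\min(a,b)$, the $l$-th contraction is
\[
(h\ct{l}h')(x,y)=\int_{\mathbb R_+^l}h(x,\tilde s)h'(s,y)\,ds .
\]
It satisfies $(h\ct lh')^*=h'^*\ct lh^*$.

The Wigner integrals $I_a$ are isometries into $L^2(\mathcal A,\tau)$ with mutually orthogonal ranges, where $(\mathcal A,\tau)$ is the tracial $W^*$-probability space of a free Brownian motion. By \cite{BS98}, we have $I_a(h)^*=I_a(h^*)$ and
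\begin{equation}\label{product}
I_a(h)I_b(h')=\sum_{l=0}^{\min(a,b)}I_{a+b-2l}(h\ct lh'),\qquad
\|I_a(h)\|_\infty\le(a+1)\|h\|.
\end{equation}
For mirror symmetric $h$, this gives
\begin{equation}\label{k4single}
\kappa_4(I_a(h))=\sum_{l=1}^{a-1}\|h\ct lh\|^2 .
\end{equation}
From now on $f,g,F$ are as in Theorem \ref{main}, and $X=I_q(f)$, $Y=I_r(g)$.

\begin{lemma}[{\cite[proof of Lemma 3.1]{KM25}}]\label{KM}
With $h_l=f\ct lg$,
\[
\kappa_4(F)=\kappa_4(X)+\kappa_4(Y)+\sum_{l=1}^{r-1}\big(2\|h_l\|^2+\|h_l+h_l^*\|^2\big)+2\|h_r+h_r^*\|^2 .
\]
\end{lemma}
\begin{proof}
By parity, $\tau(X^3Y)=\tau(XY^3)=0$. Applying \eqref{product} to $XY$ gives
\[
\kappa_4(F)-\kappa_4(X)-\kappa_4(Y)=4\sum_{l=1}^r\|h_l\|^2+2\sum_{l=0}^r\operatorname{Re}\langle h_l,h_l^*\rangle .
\]
Fubini's theorem gives $\langle h_0,h_0^*\rangle=\langle h_r^*,h_r\rangle$, and it remains to complete the squares.
\end{proof}

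\begin{lemma}\label{op}
Let $h$ be mirror symmetric of order $a$, let $0<l<a$, and let $\xi$ be a kernel of order at least $l$. Then $\|h\ct lh\|=\|h\ct{a-l}h\|$ and
\[
\max\big(\|h\ct l\xi\|,\|\xi\ct lh\|\big)\le\|h\ct lh\|^{1/2}\|\xi\| .
\]
\end{lemma}
\begin{proof}
Let $T:L^2(\mathbb R_+^l)\to L^2(\mathbb R_+^{a-l})$ have integral kernel $h(x,\tilde s)$. Up to reversing variables, $TT^*$ and $T^*T$ have kernels $h\ct lh$ and $h\ct{a-l}h$. Their Hilbert--Schmidt norms are equal and are at least $\|T\|_{\rm op}^2$. Now $h\ct l\xi=(T\otimes\mathrm{id})\xi$, and the bound on $\xi\ct lh$ follows by taking adjoints.
\end{proof}

\subsection{Diagrams and free cumulants}

\begin{definition}
Place a kernel at each of the vertices $1,\dots,n$. Call its variables the \emph{legs} of the vertex, and list all legs in order, vertex by vertex. A \emph{diagram} consists of these kernels and a noncrossing pairing of the legs in which no pair lies within one vertex. Its \emph{value} is the integral of the product of the kernels after paired variables are identified. Two vertices are \emph{adjacent} if a pair joins them. In an \emph{$F$-diagram}, every vertex carries $f$ or $g$.
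\end{definition}

We draw the legs on a circle and the pairs as disjoint chords. A cyclic relabeling of the vertices then gives a diagram with the same value. A noncrossing pairing is determined by the left ends of its pairs, so there are at most $2^{(q+1)n}$ $F$-diagrams on $n$ vertices.

We use two elementary facts repeatedly.

\begin{itemize}
\item[(CS)] Integrating a product of kernels over pairs that join distinct kernels gives a function of the remaining legs whose norm is at most the product of the norms. This follows from the Cauchy--Schwarz inequality by adding one kernel at a time; compare \cite[Lemma 2.1]{KNPS12}.

\item[(P)] The legs of a vertex $i$ that are paired with later vertices are its last legs. Among them, those going to a given component of the graph induced on $\{i+1,\dots,n\}$ are consecutive. Indeed, a chord from $i$ to $j>i$ separates the vertices between $i$ and $j$ from those after $j$. Also, two components cannot interlace on the circle. After a rotation, we conclude that the components left by deleting any vertex from a connected diagram are cyclic intervals of vertices, and each receives an interval of the legs of the deleted vertex.
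\end{itemize}

The free cumulants are determined by $\tau(F^n)=\sum_{\pi\in NC(n)}\prod_{V\in\pi}\kappa_{|V|}(F)$, where $NC(n)$ is the set of noncrossing partitions \cite{NS06}. For $S$, they vanish when $n\ge3$. The following formula is standard.

\begin{lemma}\label{connected}
The cumulant $\kappa_n(F)$ is the sum of the values of the connected $F$-diagrams on $n$ vertices.
\end{lemma}
\begin{proof}
By the moment formula of \cite{KNPS12}, $\tau(F^n)$ is the sum of the values of all $F$-diagrams on $n$ vertices. The components of a diagram form a noncrossing partition, and the value is the product of their values. Conversely, any choice of connected diagrams on the parts of a noncrossing partition gives a diagram. So the sums over connected diagrams satisfy the relations that determine the cumulants.
\end{proof}

\section{Proof of Theorem \ref{main}}

Put $\delta=\kappa_4(F)^{1/4}$. In the four lemmas of this section we assume $\delta\le1$. Constants denoted by $C$ depend only on $q$, unless stated otherwise.

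Let $h,h'\in\{f,g\}$ and $l\ge1$. By \eqref{k4single} and Lemmas \ref{KM} and \ref{op},
\begin{align}
\|h\ct lh'\|&\le\delta^2&&\text{if $l$ is less than both orders},\label{two}\\
\|h\ct l\xi\|,\ \|\xi\ct lh\|&\le\delta\|\xi\|&&\text{if $l$ is less than the order of $h$}.\label{one}
\end{align}
To handle contractions that use all the legs of $g$, define
\[
L\xi=g\ct r\xi,\qquad R\xi=\xi\ct rg .
\]
These maps have norm at most one, commute on kernels of order at least $2r$, and satisfy $(L\xi)^*=R\xi^*$. For $k\ge1$, put
\[
s_k=\sum_{i+j=k}L^iR^jf\quad\text{if }kr<q,\qquad s_k=0\quad\text{if }kr\ge q .
\]
Each $s_k$ is mirror symmetric. Let $\sigma=\langle f,g^{\otimes q/r}\rangle\in\mathbb R$ if $r\mid q$, and let $\sigma=0$ otherwise. By the parity assumption, $q/r$ is even whenever it is an integer. Finally, put
\[
\theta=\delta^2+\|s_2\| .
\]

\begin{lemma}\label{sk}
We have $8\sigma^2\le2\|s_1\|^2\le\delta^4$, $\theta\le4\delta$, and $\|s_k\|\le C\theta$ for all $k\ge1$. Moreover,
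\begin{equation}\label{alternate}
\big\|s_k-\one_{\{k\text{ even}\}}R^kf\big\|\le k\delta^2\qquad\text{if }kr<q .
\end{equation}
\end{lemma}
\begin{proof}
The last term in Lemma \ref{KM} is $2\|s_1\|^2$. If $r\mid q$, then $R^{q/r-1}s_1=2\sigma$. This proves the first assertion. By \eqref{one}, $\|Lf\|,\|Rf\|\le\delta$, so $\|s_2\|\le3\delta$ and $\theta\le4\delta$.

Two successive terms of $s_k$ add up to
\[
L^{i+1}R^jf+L^iR^{j+1}f=L^iR^js_1,
\]
which has norm at most $\delta^2$. Grouping the terms in pairs proves \eqref{alternate}. For $k\ge2$ with $kr<q$, we have $\|R^kf\|\le\|R^2f\|\le\|s_2\|+2\delta^2$. Together with \eqref{alternate}, this gives $\|s_k\|\le C\theta$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{expansion}
For each $n\ge4$ there is a constant $C_{q,n}$ such that
\[
\left|\frac{\kappa_n(F)}n-\one_{\{q=(n-1)r\}}\,\sigma-\one_{\{n\text{ even}\}}\,\frac{\|s_{n/2-1}\|^2}2\right|\le C_{q,n}\,\delta^2\theta .
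\]
\end{lemma}
\begin{proof}
In this proof, $C$ may also depend on $n$. Consider a connected $F$-diagram on $n$ vertices. A \emph{leaf} is a vertex with exactly one neighbor. That neighbor receives all the legs of the leaf and has further legs, so the leaf carries $g$ and the neighbor carries $f$. The vertices that are not leaves form a nonempty connected graph, which we call the \emph{core}.

If the core has $m$ vertices, exactly $m$ of the $n$ rotations put vertex $1$ in the core. By Lemma \ref{connected},
\begin{equation}\label{coresum}
\frac{\kappa_n(F)}n=\sum_{m=1}^n\frac{\Sigma_m}m,
\end{equation}
where $\Sigma_m$ is the total value of the connected $F$-diagrams whose core has $m$ vertices and contains vertex $1$.

For $m=1$, vertex $1$ carries $f$ and has $n-1$ leaves. Such a diagram exists only if $q=(n-1)r$, and it is then unique. Hence $\Sigma_1=\one_{\{q=(n-1)r\}}\sigma$. Assume from now on that $m\ge2$.

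\smallskip
\emph{Step 1: summing over the positions of the leaves.}
Call a core vertex \emph{simple} if it is not a cut vertex of the core. Call it \emph{loaded} if it is simple and has at least one leaf.

Let $u$ be loaded, with $k$ leaves. Deleting $u$ from the diagram leaves these $k$ vertices and exactly one further component. By (P), for some $i+j=k$, the leaves are the $i$ vertices just before $u$ and the $j$ vertices just after $u$ in cyclic order. They take the first $ir$ and the last $jr$ legs of $u$, and integrating them turns $f$ into $L^iR^jf$. All $k+1$ choices of $(i,j)$ are possible with the rest of the diagram unchanged. The choices at different loaded vertices are independent.

Group together the diagrams in $\Sigma_m$ that differ only in these choices, the label $1$ staying on the same core vertex. By multilinearity, the total value $V$ of a group is the value of one connected \emph{reduced diagram}. In it, each loaded vertex is merged with its $k$ leaves and carries $s_k$, and all other vertices are unchanged. By Lemma \ref{sk}, the kernels of the reduced diagram have norm at most $C$, and those at loaded vertices have norm at most $C\theta$.

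If $m=2$, both core vertices are loaded, since neither is a leaf. Their reduced kernels have the same order, so they have the same number $k$ of leaves, with $n=2k+2$ and $kr<q$. There is then one group, with value $s_k\ct{q-kr}s_k=\|s_k\|^2$. Hence $\Sigma_2=\one_{\{n\text{ even}\}}\|s_{n/2-1}\|^2$.

In view of \eqref{coresum}, it remains to prove that $|V|\le C\delta^2\theta$ for every group with $m\ge3$.

\smallskip
\emph{Step 2: two consecutive simple vertices.}
Recall that a block of a graph is a maximal connected subgraph having no cut vertex of its own. Let $B$ be a block of the core with at least three vertices, and let $v$ follow $u$ in the cyclic order of $B$.

The vertices $u$ and $v$ are adjacent. To see this, let $w$ be the first neighbor of $u$ in $B$ that comes after $u$. If $w\ne v$, the chord from $u$ to $w$ encloses $v$, and $w$ separates $v$ from $u$ in $B$. This is impossible.

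Suppose now that $u$ and $v$ are simple. In the reduced diagram, all their neighbors lie in $B$. A vertex on the arc between them could be connected to the rest only through $u$ or $v$, so that arc is empty. The pairs joining their kernels $h,h'$ therefore form a contraction $h\ct lh'$ with $l\ge1$. Each of $u,v$ has another neighbor in $B$, so $l$ is less than both orders. It follows that
\begin{equation}\label{link}
\|h\ct lh'\|\le C\delta^2 .
\end{equation}
Indeed, if neither vertex is loaded, this is \eqref{two}. If exactly one is loaded, \eqref{one} gives the bound $C\delta\theta$. If both are loaded, (CS) gives $C\theta^2$. In the last two cases we use $\theta\le4\delta$.

\smallskip
\emph{Step 3: cores without a cut vertex.}
Here the core is a block and all its vertices are simple. If $m\ge4$, apply \eqref{link} to two disjoint couples of consecutive vertices. By (CS), $|V|\le C\delta^4\le C\delta^2\theta$. If $m=3$, some vertex is loaded because $n\ge4$. Applying \eqref{link} to the other two gives $|V|\le C\delta^2\theta$.

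\smallskip
\emph{Step 4: cores with a cut vertex.}
Let $w$ be a cut vertex of the core. It still carries $f$ or $g$ in the reduced diagram. Delete it, and for each remaining component $\Gamma$, let $\xi_\Gamma$ be the kernel obtained by integrating the pairs inside $\Gamma$. By (P), one component receives a proper terminal interval of the legs of $w$. Applying \eqref{one} to that component and (CS) to the others gives
\[
|V|\le\delta\prod_\Gamma\|\xi_\Gamma\| .
\]

At least two components contain core vertices. Following the tree of blocks and cut vertices away from $w$, we see that each of them contains all the simple vertices of an end block, that is, a block containing only one cut vertex of the core. If this block is a single edge, its simple vertex is loaded, since it is not a leaf. Otherwise the block has two consecutive simple vertices, and \eqref{link} applies. In both cases, (CS) gives $\|\xi_\Gamma\|\le C\theta$. Therefore $|V|\le C\delta\theta^2\le C\delta^2\theta$.
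\end{proof}

For large $n$, a cruder estimate with explicit dependence on $n$ is enough.

\begin{lemma}\label{tail}
If $n>q^2+q$, then $|\kappa_n(F)|\le2^{(q+1)n}\,\delta^{\,n/(q^2+q)-1}$.
\end{lemma}
\begin{proof}
Fix a connected $F$-diagram and add its vertices in the order $n,n-1,\dots,1$. At each stage, attach to every current component $\Gamma$ the kernel $\xi_\Gamma$ obtained by integrating its internal pairs. Let $k_i\le q$ be the number of existing components adjacent to $i$ when $i$ is added. Call $i$ \emph{initial} if $k_i=0$, \emph{absorbed} if all its legs go to one existing component, and \emph{split} otherwise. Let $n_I,n_A,n_S$ be the numbers of vertices of these three types.

By (CS), adding a vertex never increases $\prod_\Gamma\|\xi_\Gamma\|$. If the vertex is split, then by (P) some component receives a proper terminal interval of its legs. By \eqref{one}, the product is then multiplied by at most $\delta$. So the value of the diagram has modulus at most $\delta^{n_S}$.

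There is one component at the end, so $\sum_i(1-k_i)=1$. Hence $n_I\le1+(q-1)n_S$. An absorbed vertex is adjacent to a later vertex, and that later vertex cannot itself be absorbed. Hence $n_A\le q(n_I+n_S)$. Together these give $n\le(q+1)(1+qn_S)$, so $n_S\ge n/(q^2+q)-1$. Summing over at most $2^{(q+1)n}$ diagrams proves the lemma.
\end{proof}

\begin{lemma}\label{third}
We have $\kappa_3(F)^2/9\le\frac{11}{18}\kappa_4(F)$.
\end{lemma}
\begin{proof}
Write $F=A+B$, where $A=I_a(h)$ has even order and $B=I_b(h')$ has odd order. By parity, $\kappa_3(F)=\tau(A^3)+3\tau(AB^2)$. By \eqref{product} and \eqref{k4single},
\[
\tau(A^3)^2=\langle h\ct{a/2}h,h\rangle^2\le\kappa_4(A).
\]

We claim that $\tau(AB^2)^2\le\frac12(\kappa_4(F)-\kappa_4(A))$. If $a>2b$, the trace is zero. If $a=2b$, it equals $\sigma$, and the claim follows from $\sigma^2\le\|s_1\|^2/4$ and Lemma \ref{KM}. If $a<2b$, it equals $\langle h'\ct lh',h\rangle$ with $l=b-a/2$. Since $b$ is odd, $l\ne b-l$. Lemma \ref{op} and \eqref{k4single} then give $\|h'\ct lh'\|^2\le\kappa_4(B)/2$, and the claim again follows from Lemma \ref{KM}.

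The Cauchy--Schwarz inequality now gives $(\kappa_3(F)/3)^2\le(\frac19+\frac12)\kappa_4(F)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} and Corollary \ref{leading}]
We begin with the lower bound. By \eqref{product}, the laws of $F$ and $S$ are supported in $[-2q-1,2q+1]$. On such laws, each moment is bounded and Lipschitz with respect to $W_1$. Cumulants are polynomials in the moments, so $M(F)\le CW_1(F,S)$. We have $W_1\le W_p$. Since $W_1$ is the $L^1$ distance between distribution functions, we also have $W_1\le Cd_{\rm Kol}\le Cd_{\rm TV}$. This proves the lower bound in \eqref{exact}.

All the distances are bounded by $C$, and $M(F)\ge\kappa_4(F)$. It is therefore enough to prove the upper bounds when $\delta$ is below a threshold depending on $q$.

We first show that
\begin{equation}\label{thetaM}
\theta^2\le CM(F),\qquad M(F)\le C\delta^2 .
\end{equation}
If $q\le2r$, then $s_2=0$ and $\theta^2=\kappa_4(F)$. Suppose that $q>2r$, so that $6\in J_{q,r}$. Parity excludes $q=5r$, so Lemma \ref{expansion} with $n=6$ gives
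\[
3\|s_2\|^2\le|\kappa_6(F)|+C\delta^2(\delta^2+\|s_2\|)\le|\kappa_6(F)|+\|s_2\|^2+C\delta^4 .
\]
This proves the first inequality in \eqref{thetaM}. For the second, Lemmas \ref{sk} and \ref{expansion} give $|\kappa_n(F)|\le C(|\sigma|+\theta^2)\le C\delta^2$ for $n\in J_{q,r}\setminus\{3\}$, and Lemma \ref{third} covers $n=3$.

Let $n_0=10(q^2+q)$. For $n>n_0$, the exponent in Lemma \ref{tail} is at least $4+n/(2q^2+2q)$. If $\delta$ is small enough, it follows that
\begin{equation}\label{largen}
|\kappa_n(F)|\le4^{-n}\delta^4\qquad\text{for all }n>n_0 .
\end{equation}
Now let $4\le n\le n_0$. If $q=(n-1)r$, then $n\in J_{q,r}$. Otherwise, Lemmas \ref{sk} and \ref{expansion} give $|\kappa_n(F)|\le C\theta^2$. With \eqref{thetaM} and \eqref{largen}, we obtain
\[
\eta:=\sum_{n\ge3}2^n|\kappa_n(F)|\le CM(F)\le C\delta^2 .
\]
For small $\delta$, Proposition \ref{analytic} below applies to the law of $F$. It gives Corollary \ref{leading} and $d(F,S)\le C\eta$. This proves \eqref{exact} and \eqref{sqrt}.

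It remains to prove \eqref{constone}. By Corollary \ref{leading} and orthonormality,
\[
W_2(F,S)\le\Big(\sum_{n\ge3}\frac{\kappa_n(F)^2}{n^2}\Big)^{1/2}+C\delta^4 .
\]
The error in Lemma \ref{expansion} is at most $C\delta^3$ for $n\le n_0$. Its two main terms never occur together, because $q=(n-1)r$ forces $n$ to be odd. Also, \eqref{alternate} and $\|R^kf\|\le\delta$ give $\|s_k\|^2\le\|R^kf\|^2+C\delta^3$ for $kr<q$. By \eqref{largen} and the triangle inequality in $\ell^2$,
\[
W_2(F,S)\le\Big(\frac{\kappa_3(F)^2}9+\sigma^2+\frac14\sum_{1\le k<q/r}\|R^kf\|^4\Big)^{1/2}+C\delta^3 .
\]
Since $R^kf=f\ct{kr}g^{\otimes k}$, Lemma \ref{op} gives $\|R^kf\|^4\le\|f\ct{kr}f\|^2$. The sum over $k$ is thus at most $\kappa_4(X)\le\delta^4$. By Lemmas \ref{sk} and \ref{third},
\[
W_2(F,S)\le\Big(\frac{11}{18}+\frac18+\frac14\Big)^{1/2}\delta^2+C\delta^3=\Big(\frac{71}{72}\Big)^{1/2}\delta^2+C\delta^3 .
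\]
This is at most $\delta^2$ when $\delta$ is small enough.
\end{proof}

\begin{remark}\label{rem:remainder}
The remainder in \eqref{CL} is not controlled by $\kappa_4(F)$. Let $e_0,e_1,\dots$ be real orthonormal functions in $L^2(\mathbb R_+)$. Take $(q,r)=(4,1)$ and
\[
g=\frac{e_0}{\sqrt2},\qquad f=\frac1{2\sqrt N}\sum_{i=1}^Nf_i,\qquad f_i=e_i\otimes(e_0\otimes e_i+e_i\otimes e_0)\otimes e_i .
\]
Then $D_1=D_2=(8N)^{-1/2}\sum_ie_i^{\otimes3}$, so $\mathcal R_{4,1}(f,g)=1/4$ for every $N$. On the other hand, $f\ct1g=0$. For $1\le l\le3$, we have $f_i\ct lf_j=0$ when $i\ne j$, and the kernels $f_i\ct lf_i$ are mutually orthogonal. Thus $\kappa_4(F)=O(1/N)$, and Theorem \ref{main} gives $W_\infty(F,S)=O(N^{-1/2})$.
\end{remark}

\begin{remark}
If $f$ is invariant under cyclic permutations of its variables, then $Lf=Rf=s_1/2$. Hence $\theta\le C\delta^2$ and $|\kappa_6(F)|\le C\kappa_4(F)$. So the sixth cumulant is not needed under either of the additional symmetry assumptions of \cite{CL26}.
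\end{remark}

\section{From free cumulants to \texorpdfstring{$W_p$}{Wp} under a summability bound}

The following proposition is a quantitative form of the superconvergence argument of \cite{BV95}. Its proof does not use Section 3. Let $\omega(t)=\frac1{2\pi}\sqrt{(4-t^2)_+}$ be the density of $\mu_S$.

\begin{proposition}\label{analytic}
There are absolute constants $\eta_0,C_0>0$ with the following property. Let $\mu$ be a compactly supported probability measure on $\mathbb R$ with mean zero, variance one and free cumulants $\kappa_n$. Suppose that $\eta=\sum_{n\ge3}2^n|\kappa_n|\le\eta_0$, and put $v=\sum_{n\ge3}\frac{\kappa_n}nU_{n-1}$. Then $\mu$ has a density, its support is an interval, and for $1\le p\le\infty$,
\[
d_{\rm TV}(\mu,\mu_S)+W_\infty(\mu,\mu_S)\le C_0\eta,\qquad
\big|W_p(\mu,\mu_S)-\|v\|_{L^p(\mu_S)}\big|\le C_0\eta^2 .
\]
\end{proposition}
\begin{proof}
All sums are over $n\ge3$, all implied constants are absolute, and $\eta_0$ is taken sufficiently small. The function
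\[
K(w)=\frac1w+w+\sum\kappa_nw^{n-1}
\]
is analytic for $0<|w|<2$. The Cauchy transform $G(z)=\int(z-y)^{-1}d\mu(y)$ satisfies $K(G(z))=z$ for large $|z|$; see \cite[Lecture 12]{NS06}.

\smallskip
\emph{Step 1: the curve on which $K$ is real.}
With $t=2\cos\alpha$, we have $\operatorname{Im}K(\rho e^{i\alpha})=\phi(\rho,t)\sin\alpha$, where
\[
\phi(\rho,t)=\rho-\frac1\rho+\sum\kappa_n\rho^{n-1}U_{n-2}(t).
\]
On $[-2,2]$, the polynomial $U_n$ and its derivatives of any fixed order grow polynomially in $n$. So the last series and its first derivatives are $O(\eta)$ on $[0,3/2]\times[-2,2]$. In particular, $\partial_\rho\phi\ge1$ for $0<\rho\le3/2$, and $\phi(1,t)=O(\eta)$. Hence $\phi(\cdot,t)$ has a unique zero $\rho(t)$ in $(0,3/2]$. It is a $C^1$ function of $t$, with
\[
\rho(t)=1-\frac12\sum\kappa_nU_{n-2}(t)+O(\eta^2),\qquad\rho'(t)=O(\eta).
\]

Put $x(t)=K(\rho(t)e^{\pm i\alpha})\in\mathbb R$. We have $2\cos((n-1)\alpha)=U_{n-1}(t)-U_{n-3}(t)$ and $\rho+\rho^{-1}=2+(\rho-1)^2/\rho$. Taking the real part of $K$ therefore gives, in $C^1([-2,2])$,
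\begin{equation}\label{x}
x(t)=t+u(t)+O(\eta^2),\qquad u=\frac12\sum\kappa_n(U_{n-1}-U_{n-3}).
\end{equation}
Here $u'=\frac12\sum(n-1)\kappa_nU_{n-2}=O(\eta)$. So $x$ is an increasing diffeomorphism of $[-2,2]$ onto an interval $I$.

\smallskip
\emph{Step 2: the density.}
Let $\Omega=\{se^{i\alpha}:0\le s<\rho(2\cos\alpha)\}$. The function $K$ maps $\partial\Omega$ into $I$ and has one simple pole in $\Omega$. By the argument principle, for each $z\in\mathbb C\setminus I$ the function $K-z$ has exactly one zero in $\Omega$, counted with multiplicity. This zero is analytic in $z$. It equals $G(z)$ for large $|z|$, and hence for all nonreal $z$. Thus $G$ is bounded, and $\mu$ has the density $-\pi^{-1}\operatorname{Im}G(y+i0)$. For real $y\notin I$, the zero is real by uniqueness, so the density vanishes there.

In $\Omega$, the function $K$ takes no value in $I$. At nonreal points, this follows from $\phi<0$. At real points, $K'(\pm s)=\phi(s,\pm2)/s<0$, so $K>x(2)$ on the positive axis and $K<x(-2)$ on the negative axis.

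Let $t=2\cos\alpha$ with $0<\alpha<\pi$. Every limit point of $G(x(t)+i\varepsilon)$ as $\varepsilon\downarrow0$ solves $K(w)=x(t)$, and therefore lies on the lower half of $\partial\Omega$. Since $x$ is injective, it is $\rho(t)e^{-i\alpha}$. So the density of $\mu$ at $x(t)$ is $\rho(t)\omega(t)$, and the support of $\mu$ is $I$. In particular,
\[
d_{\rm TV}(\mu,\mu_S)\le\int_{-2}^2\big|\rho(t)\omega(t)-\omega(x(t))\big|\,x'(t)\,dt=O(\eta).
\]
For the last estimate, bound $|\omega(t)-\omega(x(t))|$ by the integral of $|\omega'|$ over an interval of length $O(\eta)$ centered at $t$, and use $\omega'\in L^1(\mathbb R)$.

\smallskip
\emph{Step 3: the monotone transport.}
By Step 2, $\mu$ is the image under $x$ of the probability measure $(1+b)\omega\,dt$, where
\[
b=\rho x'-1=b_0+O(\eta^2),\qquad b_0=\frac12\sum(n-2)\kappa_nU_{n-2}.
\]
The substitution $t=2\cos\alpha$ gives, for $k\ge1$,
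\[
\int_{-2}^tU_k\,\omega=\Big(\frac{U_{k+1}(t)}{k+2}-\frac{U_{k-1}(t)}k\Big)\omega(t).
\]
Hence $\int_{-2}^tb_0\omega=(u(t)-v(t))\omega(t)$.

The function $(b-b_0)\omega$ has integral zero over $[-2,2]$, so its primitive may be estimated from the endpoint nearer to $t$. The integral of $\omega$ between $t$ and that endpoint is at most $2\omega(t)$. Therefore
\[
B(t):=\int_{-2}^tb\,\omega=\big(u(t)-v(t)+O(\eta^2)\big)\omega(t).
\]

Let $\Phi$ be the distribution function of $\mu_S$. For $0\le s\le1$ and $|t|<2$, define $Q_s(t)\in(-2,2)$ by $(\Phi+sB)(Q_s(t))=\Phi(t)$. Differentiating in $s$ gives
\[
\partial_sQ_s=-\frac{B}{(1+sb)\omega}(Q_s)=(v-u)(Q_s)+O(\eta^2).
\]
The functions $u,v$ are $O(\eta)$ in $C^1$, so $Q_1(t)=t+v(t)-u(t)+O(\eta^2)$. The increasing map $T=x\circ Q_1$ sends $\mu_S$ to $\mu$, and \eqref{x} yields
\[
T(t)=t+v(t)+O(\eta^2)\qquad\text{uniformly for }|t|<2 .
\]
On the line the monotone coupling is optimal, so $W_p(\mu,\mu_S)=\|T-\mathrm{id}\|_{L^p(\mu_S)}$ for $1\le p\le\infty$. Since $|v|\le\eta$ on $[-2,2]$, the remaining assertions follow.
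\end{proof}

We close with the examples showing that Theorem \ref{main} is sharp. Fix $q>r$ of opposite parity, and let $e_0,e_1,\dots$ be real orthonormal functions in $L^2(\mathbb R_+)$. By the lower bound in \eqref{exact}, an index $n\in J_{q,r}$ cannot be deleted if, along some sequence, $\kappa_n(F)\neq0$ and the other cumulants indexed by $J_{q,r}$ are $o(|\kappa_n(F)|)$.

\begin{example}[The exponent $1/2$ and the indices $3$ and $4$]\label{ex1}
Let $a$ be the even one of $q,r$. The variables $Z_i=I_a(e_i^{\otimes a})$ are free and identically distributed, with $\kappa_3(Z_i)=1$ and $\kappa_4(Z_i)=a-1$. For signs $\epsilon_i=\pm1$, put $F=N^{-1/2}\sum_{i=1}^N\epsilon_iZ_i$. Then
\[
\kappa_n(F)=N^{-n/2}\kappa_n(Z_1)\sum_{i=1}^N\epsilon_i^n .
\]
In particular, $\kappa_4(F)=(a-1)/N$, and $\kappa_n(F)=O(N^{-3/2})$ for each $n\ge5$.

If all signs are positive, then $\kappa_3(F)=N^{-1/2}$. So the index $3$ is needed, and the exponent in \eqref{sqrt} is optimal. If the signs add up to zero, then $\kappa_3(F)=0$, so the index $4$ is needed.
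\end{example}

\begin{example}[The indices $6$ and $q/r+1$]\label{ex2}
Assume $q>2r$. Let $\varepsilon\downarrow0$, choose $N\ge\varepsilon^{-8}$, and put $g_0=N^{-1/2}\sum_{i=1}^Ne_i^{\otimes r}$. We shall take $\|f\|=O(\varepsilon)$ and $g=\gamma g_0$, where $\gamma=(1-\|f\|^2)^{1/2}$.

Then $\kappa_4(X)=O(\varepsilon^4)$ and $\kappa_4(Y)=O(\varepsilon^8)$. Lemma \ref{op} gives $\|f\ct lg\|=O(\varepsilon^3)$ for $0<l<r$. By Lemma \ref{KM},
\[
\kappa_4(F)=2\|s_1\|^2+O(\varepsilon^4).
\]
Also, $\tau(X^3)=O(\varepsilon^3)$, and $\tau(XY^2)=0$ because $q>2r$. The traces $\tau(X^2Y)$ and $\tau(Y^3)$ vanish for odd $r$. For even $r$, they equal $\langle f\ct{r/2}g,f\rangle$ and $\langle g\ct{r/2}g,g\rangle$, which are $O(\varepsilon^4)$. Hence $\kappa_3(F)=O(\varepsilon^3)$.

First, put $h=e_0^{\otimes(q-2r)}$ and
\[
f=\varepsilon\,(h\otimes g_0\otimes g_0-g_0\otimes h\otimes g_0+g_0\otimes g_0\otimes h).
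\]
Then $Rf=-Lf=\gamma\varepsilon(h\otimes g_0-g_0\otimes h)$. Thus $s_1=0$, $\sigma=0$ and $s_2=\gamma^2\varepsilon h$, and both $\delta$ and $\theta$ are $O(\varepsilon)$. Lemma \ref{expansion} gives
\[
\kappa_6(F)=3\varepsilon^2+O(\varepsilon^3),
\]
while $\kappa_4(F)$ and each fixed odd cumulant are $O(\varepsilon^3)$. So the index $6$ is needed.

Second, suppose that $q=mr$ for an integer $m$, which is then even and at least $4$. Put $f=\varepsilon g_0^{\otimes m}$. Now $\sigma=\gamma^m\varepsilon$, and both $\delta^2$ and $\theta$ are $O(\varepsilon)$. Lemma \ref{expansion} gives
\[
\kappa_{m+1}(F)=(m+1)\varepsilon+O(\varepsilon^2),
\]
while $\kappa_3(F)$, $\kappa_4(F)$ and $\kappa_6(F)$ are $O(\varepsilon^2)$. So the index $q/r+1$ is needed.
\end{example}

\begin{thebibliography}{99}

\bibitem{BKS} A. Basse-O'Connor, D. Kramer-Bang and C. Svendsen, \emph{Fourth-moment theorems for sums of multiple integrals}, arXiv:2502.03596.

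\bibitem{BV95} H. Bercovici and D. Voiculescu, \emph{Superconvergence to the central limit and failure of the Cram\'er theorem for free random variables}, Probab. Theory Related Fields 103 (1995), 215--222.

\bibitem{BS98} P. Biane and R. Speicher, \emph{Stochastic calculus with respect to free Brownian motion and analysis on Wigner space}, Probab. Theory Related Fields 112 (1998), 373--409.

\bibitem{BC17} S. Bourguin and S. Campese, \emph{Free quantitative fourth moment theorems on Wigner space}, arXiv:1701.05414.

\bibitem{CEB21} G. C\'ebron, \emph{A quantitative fourth moment theorem in free probability theory}, Adv. Math. 380 (2021); arXiv:1803.09669.

\bibitem{CL26} Z. Chen and X.-D. Li, \emph{Fourth-moment theorems for sums of multiple Wigner integrals}, arXiv:2611.11415.

\bibitem{CG13} G. P. Chistyakov and F. G\"otze, \emph{Asymptotic expansions in the CLT in free probability}, Probab. Theory Related Fields 157 (2013), 107--156.

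\bibitem{GR14} F. G\"otze and A. Reshetenko, \emph{Asymptotic expansions in free limit theorems}, arXiv:1408.1360.

\bibitem{KM25} T. Kemp and A. Miyagawa, \emph{Double $q$-Wigner chaos and the fourth moment}, arXiv:2511.20875.

\bibitem{KNPS12} T. Kemp, I. Nourdin, G. Peccati and R. Speicher, \emph{Wigner chaos and the fourth moment}, Ann. Probab. 40 (2012), 1577--1635.

\bibitem{Man} P. Mansanarez, \emph{Edgeworth expansion on sums of Wiener chaos}, arXiv:2611.19528.

\bibitem{NS06} A. Nica and R. Speicher, \emph{Lectures on the Combinatorics of Free Probability}, Cambridge University Press, 2006.

\bibitem{NP15} I. Nourdin and G. Peccati, \emph{The optimal fourth moment theorem}, Proc. Amer. Math. Soc. 143 (2015), 3123--3133.

\bibitem{NP05} D. Nualart and G. Peccati, \emph{Central limit theorems for sequences of multiple stochastic integrals}, Ann. Probab. 33 (2005), 177--193.

\end{thebibliography}

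\end{document}
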